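# A Deep Neural Network's Loss Surface Has No Single Basin, Even up to Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

Czarnecki et al. (2019) proved that a freely chosen section of a loss surface can look like anything. For sections through trained networks, Entezari et al. (2022) conjectured the opposite: once each network is suitably permuted, no segment between two of them has a barrier. We show that this fails for ReLU networks of width $m$ at the standard initialisation scale, in two ways. (i) For the squared loss, any depth and any labels, every way of permuting a sample of order $m\log m$ trained networks leaves a constant barrier between almost all pairs, unless $m$ is exponential in the dimension of the data. (ii) With two or more hidden layers trained in the kernel regime, the worst barrier grows as a power of $m$, on every dataset of sufficient rank. The first result needs only bounds on the weight norms and on the information that training writes into the weights.

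## 1 Introduction

Much of what is believed about loss surfaces comes from low-dimensional sections. Skorokhodov and Burtsev (2019) found arbitrary pictures in such sections, and Czarnecki et al. (2019) explained this by universal approximation. A section that we may place anywhere therefore says little. The informative ones pass through the solutions that training finds.

These solutions are joined by low-loss curves, both in experiments (Garipov et al., 2018) and provably under stability assumptions (Kuditipudi et al., 2019). Entezari et al. (2022, Conjecture 1) proposed much more: most solutions can be permuted, once each, so that all segments between them have low loss.¹ Permutation symmetry would then be the only non-convexity that separates trained networks. This *single basin* picture motivates model merging (Ainsworth et al., 2023). Sharma et al. (2024) call it strong linear connectivity, to distinguish it from the weak form in which every pair gets its own permutation. Their experiments on three networks suggest that it may hold at large width.

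Entezari et al. proved a pairwise bound $\tilde O(m^{-1/(2d+4)})$ for one hidden layer at initialisation, in input dimension $d$, and suggested extending it to the kernel regime. Ferbach et al. (2024) proved pairwise results for mean-field training and for very wide deep random networks. On the negative side, there is a hand-built example of Ainsworth et al. and experiments by Sonthalia et al. (2024). Ferbach et al. also bound the distance between matched weights from below. That does not give a barrier, because the errors of badly matched neurons can cancel.

We prove lower bounds on the loss itself, valid for every choice of permutations. Theorem 1 shows that the curse of dimensionality is unavoidable even if only a small fraction of all pairs is to be connected. Theorem 2 shows that in the kernel regime the conjecture is false at every large width.

¹ Their displayed formula permutes one endpoint only. We follow their verbal statement, which permutes both.

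## 2 Barriers as communication problems

Think of two networks as two players who must fix their permutations separately. A permutation carries about $m\log m$ bits. For each new input, the output of the interpolated network contains an inner product between a vector of one player and a vector of the other. Controlling it costs of order $m$ bits. The budget therefore runs out after about $\log m$ inputs.

A network with $D$ hidden layers has parameters $\theta=(W_1,\dots,W_D,a)$. On an input $x\in\mathbb R^d$ with $\|x\|\le1$ it computes
$$u_0=x,\qquad z_l=W_lu_{l-1},\qquad u_l=\sqrt{2/m}\,(z_l)_+,\qquad f_\theta(x)=\langle a,u_D\rangle .$$
Norms are Euclidean unless marked. Let $\gamma$ be the law with independent $N(0,1)$ parameters, which is He initialisation in unit-variance coordinates. The $(m!)^D$ permutations of hidden neurons preserve both $f_\theta$ and $\gamma$.

For $B\ge1$, let $\mathcal C_B$ be the convex set on which $\|W_l\|_{\rm op}\le B\sqrt m$ for all $l$ and $\|a\|\le B\sqrt m$. Induction over layers shows that on $\mathcal C_B$ we have $\|u_l\|\le(\sqrt2B)^l$, and that $z_l$ and $f_\theta$ are Lipschitz in $\theta$ with constants depending only on $B,D$. A network is **$B$-regular** if it lies in $\mathcal C_B$ and $\|a\|_1\ge m/B$. For $d\le m$, a sample from $\gamma$ is $3$-regular with probability $1-o(1)$.

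The loss is $L(\theta)=\mathbb E_{(x,y)\sim P}(f_\theta(x)-y)^2$, where $P$ may be a training set or a test distribution. Two networks are **$\varepsilon$-connected** if $L\le\varepsilon$ on the segment between them.

We call $P$ **$(r,s)$-spread**, for an integer $r\ge1$, if $P(\operatorname{dist}(x,V)\ge s)\ge s$ for every subspace $V$ of dimension at most $r$. If the eigenvalues of $\mathbb E\,xx^\top$ after the $r$ largest sum to $\tau$, then $\mathbb E\operatorname{dist}(x,V)^2\ge\tau$, so $P$ is $(r,\tau/2)$-spread. For example, isotropic unit inputs are $(\lfloor d/2\rfloor,1/4)$-spread.

We write $\mathrm{KL}$ for relative entropy, and use its chain rule and the standard inequality
$$\mu(E)\le\frac{\mathrm{KL}(\mu\|\mu_0)+1}{\log(1/\mu_0(E))}.\tag{1}$$

The first lemma is a variant of the gap-Hamming inequality of Chakrabarti and Regev (2012). Its proof follows the strategy of Sherstov (2012). Let $U_k$ be uniform on $\{\pm1\}^k$, and let $\Gamma_k$ be the standard Gaussian law conditioned on $[-1,1]^k$.

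**Lemma 1.** *For every $\eta\in(0,1)$ there is $\delta>0$ such that the following holds for $k\ge1/\delta$. Let the random pair $(\omega,p)\in\{\pm1\}^k\times\mathbb R$ be independent of $(\zeta,q)\in[-1,1]^k\times\mathbb R$. Suppose that $\mathrm{KL}(\omega\|U_k)\le\delta k$ and $\mathrm{KL}(\zeta\|\Gamma_k)\le\delta k$.*

*(a) If $V$ is a subspace with $\dim V\le k/4$, then $\Pr(\operatorname{dist}(\omega,V)^2<k/8)\le\eta$.*

*(b) If all $|\beta_j|\ge1$, then $\Pr\big(|\sum_j\beta_j\omega_j\zeta_j-p-q|\le\delta\sqrt k\big)\le\eta$.*

*Proof.* Take $\delta\le\eta/64$.

(a) Let $\Pi$ project onto $V$ and let $g$ be standard Gaussian. Under $U_k$,
$$\mathbb E\,e^{\|\Pi\omega\|^2/4}=\mathbb E\,e^{\langle\Pi g,\omega\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{k/8}.$$
So the event has $U_k$-probability at most $2^{k/8}e^{-7k/32}\le e^{-k/8}$. By (1), its actual probability is at most $16\delta\le\eta/4$.

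(b) Call the event *success*, and suppose its probability exceeds $\eta$. Let $Z$ be the set where the density of $\zeta$ with respect to $\Gamma_k$ is at most $e^k$. Then $\Gamma_k(Z^c)\le e^{-k}$, so $\Pr(\zeta\notin Z)\le2\delta$ by (1). On $Z$, the law of $\zeta$ is at most $e^{2k}$ times the standard Gaussian law.

Put $h=\lfloor k/4\rfloor$ and draw independent copies $(\omega^i,p^i)$, $0\le i\le h$. Let $E$ be the event that $\zeta\in Z$, that every copy succeeds with $(\zeta,q)$, and that every $\omega^i$ is at distance at least $\sqrt{k/8}$ from the span of its predecessors.

With probability at least $\eta/4$, the pair $(\zeta,q)$ has $\zeta\in Z$ and conditional success probability at least $\eta/2$. Given such a pair and the earlier copies, the bound in (a) shows that the next copy meets both requirements with probability at least $\eta/4$. Hence $\Pr(E)\ge(\eta/4)^{h+2}$.

Now fix copies that meet the distance requirement, and let $v_i=\beta\odot(\omega^i-\omega^0)$ for $1\le i\le h$. Each $v_i$ is at distance at least $\sqrt{k/8}$ from the span of the earlier ones. Subtracting two success inequalities removes $q$, so on $E$ each $\langle v_i,\zeta\rangle$ lies in a fixed interval of length $4\delta\sqrt k$. For a standard Gaussian vector, successive conditioning bounds the probability of this by $(5\delta)^h$. Thus
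$$(\eta/4)^{h+2}\le e^{2k}(5\delta)^h .$$
Since $k\le8h$ and $h+2\le3h$, this is false when $5e^{16}\delta<(\eta/4)^3$. ∎

The next lemma finds this bilinear form inside a ReLU layer. On a fixed fraction of the neurons, one network decides whether the neuron is on, and the other shifts its value.

**Lemma 2.** *For $M\ge1$, $\nu_0>0$ and $\eta\in(0,1)$ there are $\delta,\nu_1>0$ such that the following holds for $m\ge1/\delta$. Let $(\xi,p)$ and $(\xi',q)$ be independent random pairs in $\mathbb R^m\times\mathbb R$. Suppose that the relative entropies of $\xi$ and $\xi'$ with respect to $N(0,I_m)$ sum to at most $\delta m$. For fixed $\|b\|\le M\sqrt m$, $\nu\ge\nu_0$ and $t\in\{1/3,2/3\}$, put*
$$u=\sqrt{2/m}\,\big(b+\nu(1-t)\xi+\nu t\xi'\big)_+ .$$

*(a) If $V$ is a subspace with $\dim V\le\delta m$, then $\Pr(\operatorname{dist}(u,V)<\nu_1)\le\eta$.*

*(b) If $\|\alpha\|\le M\sqrt m$ and $\|\alpha\|_1\ge m/M$, then $\Pr(|\langle\alpha,u\rangle-p-q|<\nu_1)\le\eta$.*

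*Proof.* In (a), let $\alpha$ be the all-ones vector. By Cauchy–Schwarz, at least $m/(4M^4)$ indices have $|\alpha_j|\ge1/(2M)$. At most $m/(9M^4)$ indices have $|b_j|>3M^3$. So the set $I$ of indices with $|\alpha_j|\ge1/(2M)$ and $|b_j|\le3M^3$ has size at least $m/(8M^4)$. Define
$$J=\{j\in I:\ |\xi_j|\ge 9M^3/\nu_0+5,\ \ |\xi'_j|\le1\},\qquad k=|J|.$$
For $j\in J$, the pre-activation has the sign $\omega_j$ of $\xi_j$, and
$$u_j=\frac{1+\omega_j}{\sqrt{2m}}\,w_j,\qquad w_j=b_j+\nu(1-t)|\xi_j|+\nu t\xi'_j\ \ge\ \nu.\tag{2}$$
Under the Gaussian law, a Chernoff bound gives $\Pr(k<\rho m)\le e^{-\rho m}$ for some $\rho=\rho(M,\nu_0)>0$. By (1), the actual probability is at most $2\delta/\rho$.

Reveal all $|\xi_j|$ and all indicators of $|\xi_j'|\le1$. These determine $J$. Then reveal $\xi_j$ and $\xi_j'$ for $j\notin J$. Each revealed quantity depends only on one of the two pairs and on what was revealed before, so the pairs remain conditionally independent.

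Under the Gaussian law, the remaining variables $\omega$ and $\zeta=\xi'_J$ have conditional law $U_k\otimes\Gamma_k$. By the chain rule, their actual conditional relative entropy has mean at most $\delta m$. Outside an event of probability $\sqrt\delta+2\delta/\rho$, it is therefore at most $\sqrt\delta\,m$, and $k\ge\rho m$.

Let $\delta_1\le1$ be given by Lemma 1 for $\eta/2$. Choose $\delta\le\rho/8$ so small that $\sqrt\delta\le\delta_1\rho$ and $\sqrt\delta+2\delta/\rho\le\eta/2$. Lemma 1 then applies outside the exceptional event. Set $\nu_1=\delta_1\nu_0\sqrt\rho/(9M)$.

(a) Condition also on $\zeta$. By (2), $u_J=v+\Lambda\omega$ for a fixed vector $v$ and a diagonal matrix $\Lambda\succeq\nu_0/\sqrt{2m}$. Let $V_J$ be the projection of $V$ to the coordinates $J$. The space $\Lambda^{-1}(V_J+\mathbb Rv)$ has dimension at most $2\delta m\le k/4$. By Lemma 1(a), with conditional probability at least $1-\eta/2$,
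$$\operatorname{dist}(u,V)\ge\frac{\nu_0}{\sqrt{2m}}\sqrt{k/8}\ge\nu_1 .$$

(b) By (2), $\langle\alpha,u\rangle$ is the sum of a function of $\omega$, a function of $\zeta$, and $\sum_{j\in J}\beta_j\omega_j\zeta_j$, where
$$|\beta_j|=\frac{\nu t|\alpha_j|}{\sqrt{2m}}\ge\frac{\nu_0}{9M\sqrt m}.$$
Absorb the first two terms into $p$ and $q$, divide by this lower bound, and apply Lemma 1(b). ∎

Part (a) carries the novelty of an input up through the layers, and part (b) turns it into an error at the output.

**Lemma 3.** *For $D,B\ge1$ and $s,\eta\in(0,1)$ there are $\varepsilon,c_0>0$ with the following property. Let $P$ be $(r,s)$-spread with $r\le c_0m$. If $\theta,\theta'$ are independent random $B$-regular networks with*
$$\mathrm{KL}(\theta\|\gamma)+\mathrm{KL}(\theta'\|\gamma)\le c_0rm,$$
*then they are $\varepsilon$-connected with probability at most $\eta$.*

*Proof.* Put $M=3(2B)^D$, $\eta'=s\eta/(8D)$ and $\nu_0=s$. For $l=1,\dots,D$, obtain $\nu_l$ by applying Lemma 2 to $(M,\nu_{l-1},\eta')$. Let $\delta$ be the smallest of the resulting values of $\delta$. Set $c_0=\delta s\eta/8$ and $\varepsilon=s\nu_D^2/2$.

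Write $\theta_t=(1-t)\theta+t\theta'$, with readout $a_t$, and let $E_t$ be the event $\|a_t\|_1\ge m/(3B)$. Since $a=2a_{1/3}-a_{2/3}$, one of $E_{1/3}$ and $E_{2/3}$ always holds. Fix $t\in\{1/3,2/3\}$ and, for now, examples $(x_i,y_i)_{i\le r}$. Let $u_l^i$ be the features of $\theta_t$ at $x_i$.

*The transcript.* In each layer $0\le l<D$, apply Gram–Schmidt to $u_l^1,\dots,u_l^r$ to get orthonormal vectors $e_l^1,\dots,e_l^r$. When a residual vanishes, take a unit vector orthogonal to the earlier ones, by a fixed measurable rule. There is room for this because $r<\min(d,m)$. Put
$$V_l^i=\operatorname{span}(e_l^1,\dots,e_l^i),\qquad\nu_l^i=\operatorname{dist}(u_l^i,V_l^{i-1}).$$
Reveal $a$ and $a'$. Then, for $i=1,\dots,r$ and within each $i$ for $l=1,\dots,D$, reveal
$$\xi=W_le^i_{l-1},\qquad\xi'=W_l'e^i_{l-1}.$$
At step $(i,l)$, the past determines $e_{l-1}^i$, $\nu^i_{l-1}$ and $V_l^{i-1}$. It also determines the vector $b$ obtained by applying $(1-t)W_l+tW_l'$ to the projection of $u^i_{l-1}$ onto $V^{i-1}_{l-1}$. We have $\|b\|\le M\sqrt m$ and
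$$u_l^i=\sqrt{2/m}\,\big(b+\nu^i_{l-1}(1-t)\xi+\nu^i_{l-1}t\xi'\big)_+ .$$
As in Lemma 2, the two networks are conditionally independent given the past.

Under $\gamma\otimes\gamma$, the answers are independent standard Gaussian vectors, because each matrix is queried in orthonormal directions determined by the past. Let $H_{i,l}$ be the relative entropy of the actual conditional law of $(\xi,\xi')$ at step $(i,l)$. Data processing and the chain rule give
$$\sum_{i,l}\mathbb E\,H_{i,l}\le c_0rm.\tag{3}$$

*A new input is rarely fitted.* Let $A_i$ be the event that $E_t$ holds, $\nu_0^i\ge s$, and $|f_{\theta_t}(x_i)-y_i|<\nu_D$. On $A_i$, either some $l<D$ has $\nu_{l-1}^i\ge\nu_{l-1}$ and $\nu_l^i<\nu_l$, or else $\nu_{D-1}^i\ge\nu_{D-1}$. Whenever $H_{i,l}\le\delta m$, Lemma 2(a) controls the first case and Lemma 2(b), with $\alpha=a_t$, controls the second. Hence
$$\Pr(A_i)\le D\eta'+\sum_l\Pr(H_{i,l}>\delta m).$$
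Markov's inequality and (3) yield
$$\frac1r\sum_i\Pr(A_i)\le D\eta'+c_0/\delta=s\eta/4.\tag{4}$$

*Averaging over the data.* Now draw the examples independently from $P$, so that (4) still holds. Condition on an $\varepsilon$-connected pair satisfying $E_t$, and on the examples before the $i$-th. Then $\nu_0^i\ge s$ has probability at least $s$, while $|f_{\theta_t}(x_i)-y_i|\ge\nu_D$ has probability at most $\varepsilon/\nu_D^2=s/2$. So $A_i$ has conditional probability at least $s/2$. By (4), the event that the pair is $\varepsilon$-connected and $E_t$ holds has probability at most $\eta/2$. Sum over the two values of $t$. ∎

The main theorem lets the permutations be chosen jointly, after all the networks have been seen.

**Theorem 1.** *Below exponential width, no choice of permutations puts independently trained networks in one basin.*

*Precisely, for $D,B\ge1$ and $s,\eta\in(0,1)$ there are $\varepsilon,c>0$ with the following property. Let $P$ be $(r,s)$-spread, with $r\le cm$ and arbitrary labels. Let $\theta_1,\dots,\theta_n$ be independent samples from a law $\mu$ on $B$-regular networks, and suppose that*
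$$H:=\mathrm{KL}(\mu\|\gamma)+Dm\log m\le c\,rm,\qquad n\ge H/c .$$
*Then*
$$\mathbb E\max_{\pi_1,\dots,\pi_n}\ \frac{\#\{i<j:\ \pi_i\theta_i\text{ and }\pi_j\theta_j\text{ are }\varepsilon\text{-connected}\}}{\binom n2}\ \le\ \eta .$$

*Proof.* Take $\varepsilon,c_0$ from Lemma 3 with $\eta/3$, and let $c=\min(c_0\eta/12,\ \eta^2/27)$. Choose maximising permutations and put $X_i=\pi_i\theta_i$.

Compare the joint law of $(\pi_i,\theta_i)_{i\le n}$ with that of independent uniform permutations and independent samples from $\gamma$. The relative entropy is at most $n\,\mathrm{KL}(\mu\|\gamma)+nD\log m!\le nH$. Under the reference law, the $X_i$ are independent with law $\gamma$. Data processing gives
$$\mathrm{KL}\big((X_1,\dots,X_n)\,\|\,\gamma^{\otimes n}\big)\le nH .$$
Shuffle the $X_i$ at random. By convexity this preserves the bound, and it makes them exchangeable. The expectation in the theorem is now the probability that any two specified $X_i$ are $\varepsilon$-connected.

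We restore independence by conditioning, as in the correlation rounding of Raghavendra and Tan (2012). Let
$$d_k=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(X_k\mid X_{<k})\,\|\,\gamma\big).$$
Then $\sum_kd_k\le nH$, and exchangeability gives
$$d_{k+1}-d_k=I(X_k;X_{k+1}\mid X_{<k})\ge0,$$
where $I$ is mutual information. So $d_k\le2H$ for $k\le\lfloor n/2\rfloor+1$, and some $k\le\lfloor n/2\rfloor$ has $d_{k+1}-d_k\le6H/n$.

Condition on $X_{<k}$. By Pinsker's inequality, the law of $(X_k,X_{k+1})$ is on average within $\sqrt{3H/n}\le\eta/3$, in total variation, of the product of its marginals. These marginals are equal and are supported on $B$-regular networks. With probability at least $1-\eta/3$, each has relative entropy at most $6H/\eta\le c_0rm/2$. In that case Lemma 3 bounds the probability of connection under the product law by $\eta/3$. Adding the three errors proves the theorem. ∎

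If the networks have loss below $\varepsilon/2$, every pair that is not $\varepsilon$-connected has a barrier of at least $\varepsilon/2$. For isotropic unit inputs and $\mathrm{KL}(\mu\|\gamma)\le m\log m$, the theorem applies at all large widths up to $e^{c'd}$, for a constant $c'>0$.

The terms $p,q$ in Lemma 2 also allow $y_i$ to be replaced by $(1-t)f_\theta(x_i)+tf_{\theta'}(x_i)$ throughout the proof. So for almost all pairs, averaging the weights fails to reproduce the average of the predictions, whatever the losses of the endpoints.

It remains to check that ordinary training satisfies the hypotheses. No injected noise is needed.

**Observation 1.** *Stochastic gradient descent in the kernel regime writes only $o(m)$ bits into the weights.*

*Precisely, fix $D$, let $d\le m$ and put $R=m^{1/10}$. Take $N\le R$ unit inputs with labels in $[-1,1]$. Run $T\le R$ gradient steps on the squared loss from $\theta^0\sim\gamma$, with batches independent of $\theta^0$. Each layer may have its own step size, between zero and a small constant depending on $D$. Suppose that with probability $1-o(1)$ all iterates stay within distance $R$ of $\theta^0$. Then the law of $\theta^T$ is within $o(1)$, in total variation, of a law $\mu$ on $4$-regular networks with $\mathrm{KL}(\mu\|\gamma)=o(m)$.*

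*Proof.* Given the lower layers, the pre-activations of a layer at one input are independent Gaussians. So with probability $1-o(1)$, the network $\theta^0$ is $3$-regular, its training outputs are at most $\log m$ in modulus, and for each layer and input only $O(m^{3/4})$ pre-activations have modulus at most $m^{-1/4}$. Call a run *good* if these properties and the distance bound hold. Its iterates are $4$-regular and have outputs $O(R)$. Fix the batches.

Freeze an activation pattern. Then $f_\theta(x)$ is multilinear in the layers. On $\mathcal C_4$ it is $O(\sqrt m)$, its gradient is $O(1)$, and each block of its Hessian has rank at most $m$ and operator norm $O(m^{-1/2})$. The Hessian of the batch loss therefore has operator norm $O(1)$ on $\mathcal C_4$. At a good iterate it has nuclear norm $O(R\sqrt m)$.

For small step sizes, a frozen step is thus the identity plus a $1/2$-Lipschitz map on $\mathcal C_4$. It is injective there, and its Jacobian determinant at a good iterate is at least $e^{-O(R\sqrt m)}$. It changes $\|\theta\|^2$ by $O(R^2)$, because the inner product of any layer with the gradient of $f_\theta(x)$ in that layer equals $f_\theta(x)$.

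Partition the good initialisations by their sequence of activation patterns on the training set. By the change of variables formula, each part pushes forward to a measure at most $e^{O(TR\sqrt m)}\gamma$.

Along a good run, each pre-activation vector moves by $O(R)$. For each layer and input, the pattern at any time therefore differs from the final pattern in $O(m^{3/4}+R^2m^{1/2})=O(m^{3/4})$ places. So a given $\theta^T$ is reached from at most $\exp(O(TNm^{3/4}\log m))$ parts.

Both exponents are $o(m)$. Average over the batches and let $\mu$ be the law of $\theta^T$ given that the run is good. Then $\mu\le e^{o(m)}\gamma$. ∎

The discarded runs affect an $o(1)$ fraction of the pairs in Theorem 1. The conditions on time and distance are the ones supplied by convergence theory at polynomial width, where training reaches any fixed positive loss (Allen-Zhu et al., 2019).

Theorem 1 also reaches beyond this regime. Suppose the labels come from a teacher drawn from $\gamma$, with Gaussian noise of variance $v$. A Bayesian posterior sample has marginal law $\gamma$, so for $d\le m$ it is regular with high probability. The mean relative entropy of the posterior is the mutual information between teacher and labels, which is at most $\frac N2\log(1+1/v)$. The entropy condition then allows $N$ of order $rm$.

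**Observation 2.** *Exponentially many basins are needed. Let $P,\varepsilon,c_0$ be as in Lemma 3. Take $k$ measurable sets of $B$-regular networks, in each of which all pairs are $\varepsilon$-connected. If their permuted copies cover half of a law $\mu$, then*
$$\log k\ \ge\ c_0rm/2-Dm\log m-2\,\mathrm{KL}(\mu\|\gamma)-2 .$$

*Proof.* Conditioning $\gamma$ on a set $S$ gives relative entropy $\log(1/\gamma(S))$. By Lemma 3, each of the sets has $\gamma(S)\le e^{-c_0rm/2}$. Apply (1) to the union of their permuted copies. ∎

Theorem 1 leaves open whether a single basin appears once the width is exponentially large. For deep networks in the kernel regime it never does. The obstruction now comes from the product of two consecutive layers, and it affects classification as well.

**Theorem 2.** *In the kernel regime, a deep network has no single basin at any large width.*

*Precisely, let $D\ge2$, $0<\kappa<1/12$, $r\ge6(D+1)/\kappa$ and $R=m^{1/2-6\kappa}$. Fix a finite training set containing $r$ linearly independent inputs. If $D\ge3$, it is enough that they are pairwise non-parallel. Let $L$ be the squared loss, or the logistic loss with labels $\pm1$. Call a set a basin if $L\le R$ on every segment between two of its points.*

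*Let $\theta^0\sim\gamma$, and let $\theta$ be the result of any training procedure for which $\|\theta-\theta^0\|\le R$ with probability $1-o(1)$. Then, for any family of at most $m^{m/2}$ basins, the probability that some permutation of $\theta$ lies in one of them tends to zero as $m\to\infty$.*

*Proof.* Constants may depend on everything except $m$. Let $x_1,\dots,x_r$ be the given inputs. Put $s_i=y_i$ for the logistic loss and $s_i=1$ for the squared loss. Set $t=m^{-4\kappa}$ and $\tau=t^{2/3}$.

*Typical networks.* For suitable constants $C$ and $\lambda\in(0,1)$, call a network *typical* if:

1. It lies in $\mathcal C_3$, and all $|a_j|$ and all $|f_\theta(x_i)|$ are at most $\log m$.
2. At each $x_i$, at least $m/3$ neurons of layer $D-1$ are active, and at most $C\tau m$ entries of $z_D$ have modulus at most $\tau$.
3. The Gram matrix of the vectors $u_{D-2}(x_i)$ has spectrum in $[\lambda,1/\lambda]$. So does the Gram matrix of the vectors $g_i=m^{-1/2}\,a\odot\mathbf 1\{z_D(x_i)>0\}$.

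These properties are invariant under permutations, and they have $\gamma$-probability $1-o(1)$. The first two follow from Gaussian and binomial tail bounds.

For the third, apply the law of large numbers layer by layer. If $z$ is a non-degenerate Gaussian vector in $\mathbb R^r$, then $z_+$ and $\mathbf 1\{z>0\}$ have positive definite second-moment matrices, so positive definiteness passes from each layer to the next. For independent inputs it holds at layer $0$. For non-parallel inputs it holds at layer $1$, since the functions $w\mapsto\langle w,x_i\rangle_+$ have kinks on distinct hyperplanes and are therefore linearly independent.

For a basin $S$, let $A$ be the set of typical networks within distance $R$ of $S$. We will show that for large $m$, uniformly in $S$,
$$\gamma(A)<m^{-(D+1)m}.\tag{5}$$
The probability in the theorem is then at most $o(1)+m^{m/2}(m!)^Dm^{-(D+1)m}=o(1)$.

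*Finding a bad pair.* Suppose (5) fails. By Fubini's theorem we can fix all parameters except $W_{D-1}$ and $W_D$ so that the section of $A$ has measure at least $m^{-(D+1)m}$. Fix also the most likely of the $4^{mr}$ activation patterns of the last two hidden layers on $x_1,\dots,x_r$. This leaves a compact subset $A'$ of the section, of measure at least $e^{-O(m)}m^{-(D+1)m}$. On $A'$, the patterns, the $u_{D-2}(x_i)$ and the $g_i$ are constant.

With these constant vectors, define a linear map of $(W_{D-1},W_D)$ into $\mathbb R^{2mr}$ by
$$X_i=W_{D-1}u_{D-2}(x_i),\qquad Y_i=W_D^\top g_i .$$
By property 3, the image of the Gaussian law is at most $e^{O(m)}$ times $N(0,I/\lambda)$. So the image of $A'$ has $N(0,I/\lambda)$-measure at least $e^{-O(m)}m^{-(D+1)m}$.

Call $(i,j)$ *active* if neuron $j$ of layer $D-1$ is active at $x_i$. Let $E$ be the subspace on which $Y_{ij}=s_iX_{ij}$ for active $(i,j)$ and all other coordinates vanish. Its dimension is $k\ge mr/3$.

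By Fubini's theorem, some translate of $E$ meets the image of $A'$ in a set of $k$-dimensional Gaussian measure at least $e^{-O(m)}m^{-(D+1)m}$. A set of diameter $\rho$ has such measure at most its volume, which is at most $(5\rho/\sqrt k)^k$. Hence this set has $\rho^2=\Omega(m^{1-\kappa})$. Choose $\vartheta,\vartheta'\in A'$ whose images realise the diameter. Writing $\Delta$ for differences between the two, we get
$$\sum_{(i,j)\text{ active}}s_i\,\Delta X_{ij}\,\Delta Y_{ij}=\rho^2/2=\Omega(m^{1-\kappa}).\tag{6}$$

*The output on their segment.* Consider $(1-t)\vartheta+t\vartheta'$ at the input $x_i$. Layer $D-1$ has the same input and the same pattern at both ends, so $u_{D-1}$ is affine along the segment. If $z,z'$ are the last pre-activations at the ends, those of the interpolated network are
$$(1-t)z+tz'-v,\qquad v=t(1-t)\,\Delta W_D\,\Delta u_{D-1},\qquad\|v\|=O(t\sqrt m).$$
If the pattern of layer $D$ were unchanged, the output would be
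$$(1-t)f_\vartheta(x_i)+tf_{\vartheta'}(x_i)-\frac{2t(1-t)}{\sqrt m}\sum_{j:\,(i,j)\text{ active}}\Delta X_{ij}\,\Delta Y_{ij}.\tag{7}$$

Since $z$ and $z'$ have the same pattern and $t\le1/2$, neuron $j$ can change state only if $|v_j|\ge|z_j|/2$. By property 2, the number of such neurons is at most $C\tau m+4\|v\|^2/\tau^2=O(\tau m)$. Each alters (7) by at most $\sqrt{2/m}\,|a_jv_j|$. By Cauchy–Schwarz, the total correction is
$$O\big(\sqrt\tau\,\|v\|\log m\big)=O\big(m^{1/2-16\kappa/3}\log m\big)=o\big(m^{1/2-5\kappa}\big).$$
Multiply (7) by $s_i$, sum over $i$, and use (6) and property 1. For some $i$,
$$s_i\,f_{(1-t)\vartheta+t\vartheta'}(x_i)\le-\Omega\big(m^{1/2-5\kappa}\big).$$

Finally, replace $\vartheta$ and $\vartheta'$ by points of $S$ within distance $2R$. All these networks lie in $\mathcal C_4$, so the output changes by $O(R)=o(m^{1/2-5\kappa})$. A segment between two points of $S$ thus contains a network of loss $\Omega(m^{1/2-5\kappa})$. This exceeds $R$ for large $m$, which contradicts the definition of a basin and proves (5). ∎

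When training reaches bounded loss, the permuted solutions in the conjecture of Entezari et al. would form one basin of probability close to one. Theorem 2 rules this out. Hidden features cannot change by order one until the parameters move by order $\sqrt m$. On datasets of large enough rank, the theorem therefore covers every power of $m$ below that scale.

## 3 Conclusions

Czarnecki et al. (2019) showed that the loss surface contains every pattern when the section is free. We have shown that when the section must pass through trained networks, permutations cannot make it flat for all of them at once. For ReLU networks at the standard scale:

- connecting even a small fraction of all pairs requires width exponential in the dimension of the data,
- this holds for any labels and depth, on training and test loss, and for any training that keeps the weights regular and writes few enough bits into them,
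- below that width, exponentially many basins are needed even up to permutations,
- for deep networks in the kernel regime, the worst barrier diverges with the width.

The results have limits. They do not refute weak linear connectivity, in which each pair chooses its own permutation. They do not cover the much smaller readout weights of mean-field scaling. Theorem 1 concerns the squared loss, and its constants deteriorate rapidly with depth.

They also suggest care in reading experiments. The obstruction in Theorem 1 is proved for samples of order $m\log m$ networks, and it does not prevent two or three networks from being aligned. Success on a few networks therefore does not establish that a common basin exists.
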